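# Total Stake of Sequential Betting Systems with Prescribed Winnings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any $2^n$ real numbers with sum zero are the winnings of a system of $n$ even-money bets on a fair coin, however they are associated with the outcomes. We determine the least expected total stake over all associations, with an additive error of at most 31 times the mean absolute winning. The same formula holds for every integrable distribution of mean zero when the number of flips is unlimited. For finite lists we also find one association whose stake is least in distribution, up to universal constants.

## 1 Introduction

Cover [2] showed that a function on $\{0,1\}^n$ is achievable by sequential betting exactly when its values sum to zero, and that the bets are then unique. In his second example he prescribes only the list of values, and lets them be associated with the sequences in any way. All associations give the same terminal distribution, but they require very different bets. How much money must be put on the table if the association is chosen well?

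Let $X$ be the terminal gain and $S$ the sum of the absolute values of the bets. We prove that the least value of $\mathbb ES$ lies between

$$\frac{R}{\ln 2}-\mathbb E|X|\qquad\text{and}\qquad \frac{R}{\ln 2}+31\,\mathbb E|X|, \tag{1.1}$$

where $R$ is the explicit functional (3.3). The ratio $R/\mathbb E|X|$ is unbounded, so the coefficient $1/\ln2$ is exact. The upper bound uses only Cover's $n$ flips. The lower bound holds even with unlimited flips and private randomization.

The closest earlier work is of two kinds. Cuff, Cover, Kumar and Zhao [3] asked for the least volume of bets in a casino offering *all* fair odds, and found it for special target distributions. That problem has neither fixed odds nor a fixed set of outcomes, and it turns out to be easier. Allowing private randomization, we solve it for every integrable target in Section 5.2.

Cereteli and Davis (see [4, 6]) characterized the distributions of functions in the Hardy space $H^1$. In betting terms, their work concerns the largest fortune, or the square root of the sum of the squared bets, up to constant factors. Perkins [6] found the least possible maximum of a continuous martingale with a given terminal law. The sets in (3.2) are his, and $R$ is the expected range of his martingale. These results give no upper bound on $S$, which may be arbitrarily large while the fortune stays bounded. One consequence of (1.1) strengthens the Cereteli–Davis theorem: every function in dyadic $H^1$ has a rearrangement whose Haar series converges absolutely in $L^1$.

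## 2 Betting Systems and Their Stakes

Let $\Theta_1,\Theta_2,\ldots$ be independent fair bits.

**Definition 2.1 (Betting System).** *A betting system is a sequence of bets $b_k$, each a measurable function of $\Theta_1,\ldots,\Theta_{k-1}$ and of a private random variable independent of the flips. Its fortune, largest fortune and total stake are*

$$M_k=\sum_{j\le k}b_j(2\Theta_j-1),\qquad M^*=\sup_k|M_k|,\qquad S=\sum_k|b_k|. \tag{2.1}$$

- *The system is **deterministic** if it does not use the private variable.*
- *It **achieves** a distribution if $M_k$ converges almost surely to a variable $X$ with that distribution.*

If $\mathbb ES<\infty$, then $M_k$ is the conditional expectation of $X$ given the past.

A *list* consists of $N=2^n$ numbers, with repetitions allowed. Its distribution is that of a uniformly chosen entry. An *association* assigns the entries bijectively to the sequences in $\{0,1\}^n$. It determines Cover's system, which starts from the mean of the list and keeps the fortune equal to the mean of the entries still possible.

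We build associations from the last flip backwards. A single entry is a *block*. Two disjoint blocks of the same size $k$ may be *joined* into a block of size $2k$. An association is a block containing every entry. The gambler reaches a given block of size $2k$ with probability $2k/N$, and there he stakes half the difference between the means of its two parts. Define the *cost* of a join as the absolute difference between the sums of the two parts. Then

$$N\,\mathbb ES=\text{total cost of all joins}. \tag{2.2}$$

**Lemma 2.1.** *Let $I$ be an interval of length $\rho$.*

*(a) Disjoint blocks with means in $I$, whose total size $k$ is a power of two, can be merged into one block at cost at most $k\rho$.*

*(b) Every distribution on $I$ can be reached from its mean by a deterministic system with $\mathbb ES\le\rho$.*

*(c) Every list in $I$ has an association with $S\le\rho$ on every sequence.*

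**Proof:** (a) If the smallest size present is $2^j<k$, it occurs an even number of times. Sort the blocks of that size by their means and join them in consecutive pairs. This costs at most $2^j\rho$ and keeps all means in $I$. Repeat, and sum over $j$.

(b) Let $Q$ be the quantile function and let $U$ have binary digits $\Theta_1,\Theta_2,\ldots$. Use the fortunes $\mathbb E[Q(U)\mid\Theta_1,\ldots,\Theta_k]$. The oscillations of $Q$ on the $2^{k-1}$ dyadic intervals of rank $k-1$ total at most $\rho$. Thus $\mathbb E|b_k|\le2^{-k}\rho$.

(c) Use the familiar antithetic pairing: if $x_1\le\cdots\le x_N$, join $x_l$ with $x_{N+1-l}$. The last bet is at most $\rho/2$. The midpoints lie between $(x_1+x_{N/2+1})/2$ and $(x_{N/2}+x_N)/2$, an interval of length at most $\rho/2$. Apply induction to them. ∎

## 3 Least Expected Stake

### 3.1 The Functional $R$

Let $X$ be integrable with mean zero, and put $L=\mathbb E|X|$. Write $X=Q(U)$, with $Q$ nondecreasing and $U$ uniform on $(0,1)$.

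Fix $t>0$. On $[0,\mathbb P(X<t)]$ the function $u\mapsto\int_0^u(t-Q)$ increases strictly and continuously from $0$ to $t+\mathbb E(X-t)^+$. So this interval contains a unique $u_+(t)$ with

$$\int_0^{u_+(t)}(t-Q(v))\,dv=\mathbb E(X-t)^+. \tag{3.1}$$

Define

$$A_t^+=\{X>t\}\cup\{U<u_+(t)\},\qquad \pi_+(t)=\mathbb P(A_t^+)=\mathbb P(X>t)+u_+(t). \tag{3.2}$$

Thus $A_t^+$ consists of the outcomes above $t$, together with just enough of the worst outcomes to bring the mean down to $t$.

By (3.1), these sets decrease as $t$ grows. Since $\int_0^uQ\le0$, we have $t\,u_+(t)\le\mathbb E(X-t)^+$, and so $\pi_+(t)\to0$. Define $u_-,A_t^-,\pi_-$ in the same way from $-X$ and $1-U$, and set

$$R=\int_0^\infty(\pi_++\pi_-)\,dt=L+\int_0^\infty(u_++u_-)\,dt. \tag{3.3}$$

**Lemma 3.1.** *On any probability space carrying $X$, if $A\supseteq\{X>t\}$ and $\mathbb E[X-t;A]\le0$, then $\mathbb P(A)\ge\pi_+(t)$.*

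**Proof:** Put $A'=A\cap\{X<t\}$. Then

$$\mathbb E(X-t)^+\le\mathbb E[t-X;A']\le\int_0^{\mathbb P(A')}(t-Q).$$

Hence $\mathbb P(A')\ge u_+(t)$. ∎

**Theorem 3.1.** *(a) Every system achieving an integrable distribution of mean zero satisfies*

$$\mathbb ES\ge\frac R{\ln2}-L.$$

*(b) Every list of $2^n$ real numbers with sum zero has an association satisfying*

$$\mathbb ES\le\frac R{\ln2}+31L.$$

### 3.2 Stake Which Every System Must Pay

**Proof of (a):** We may assume $\mathbb ES<\infty$. Fix $t>0$. At round $k$ write $x=M_{k-1}$, $h=|b_k|$ and $y=t-x$.

If $0\le y<h$, mark the round whenever the bet is won. When it is lost, mark the round with probability $(h-y)/(h+y)$, using independent randomness. Leave all other rounds unmarked. Given the past, including the earlier marks, a round with $0\le y<h$ is marked with probability $h/(h+y)$, and

$$\mathbb E[M_k-t;\ \text{marked}\mid\text{past}]=\frac{h-y}2-\frac{h+y}2\cdot\frac{h-y}{h+y}=0.$$

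Let $A$ be the event that some round is marked. Every upward crossing of $t$ is marked, so $A\supseteq\{X>t\}$. Splitting $A$ according to the first marked round gives $\mathbb E[X-t;A]=0$. By Lemma 3.1, $\pi_+(t)$ is at most the expected number of marks.

Now integrate over $t>0$. Round $k$ contributes the expectation of

$$\int_{x^-<y<h}\frac h{h+y}\,dy\le(h-x^-)^+\ln2,$$

where $x^\pm=\max(\pm x,0)$. The inequality holds because the integrand decreases and has average $\ln2$ on $[0,h]$. The same argument for $\pi_-$ gives $(h-x^+)^+\ln2$.

Finally,

$$(h-x^-)^++(h-x^+)^+=h+(h-|x|)^+,$$

and $(h-|x|)^+$ is the conditional expectation of $|M_k|-|M_{k-1}|$. Summing over $k$ yields $R\le(\mathbb ES+L)\ln2$. ∎

### 3.3 An Association Which Pays Little More

The construction repeatedly halves the means of the blocks by joining them to entries of the opposite sign. Read forwards, these joins form doubling progressions in which each loss lands on an entry of the list. Carrying positive and negative blocks at the same time would waste their cancellation. We therefore merge all the blocks whenever that is about to happen.

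**Proof of (b):** Let the entries be $x_1\le\cdots\le x_N$, not all zero, and put

$$\nu(t)=\#\{l:|x_l|>t/2\}.$$

Fix $\theta\in[0,1)$. We run through the scales $t=2^{\theta+j}$, $j\in\mathbb Z$, in decreasing order. We begin with the scale for which $t/2<\max|x_l|\le t$, so that $\nu(t)\ge1$ throughout.

At every moment the $i$ largest and the $m$ smallest entries are *used*, and the used entries are partitioned into blocks. The state has a sign. A positive state at the start of scale $t$ satisfies the following conditions.

1. Every block has mean in $[0,t]$, and every unused entry lies in $[-t,t]$.
2. We have $i\le m$ and $i\le2\nu(t)$.
3. Every block has size at most $2m$.

A negative state satisfies the same conditions for the negated list, with the roles of $i$ and $m$ exchanged. Initially $i=m=0$. We describe one scale for a positive state. Whenever the state is negative, the mirror image is applied.

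*Step 1.* Skip this step if $m\ge\nu(t)$. Otherwise let $r$ be the power of two with $\nu(t)\le r<2\nu(t)$.

If $2r\ge N$, merge all blocks and unused entries, and stop. If $2r<N$, note that $i\le m<r$, so the used entries are among the $r$ largest and the $r$ smallest. Merge the existing blocks and the rest of these $2r$ entries into one block. Give the state the sign of that block's mean, taking either sign if the mean is zero.

By Lemma 2.1(a), in either case the cost is at most

$$2r\cdot2t\le8t\nu(t). \tag{3.4}$$

If we have not stopped, then $i=m=r\ge\nu(t)$ and conditions 1–3 hold.

*Step 2.* We may now suppose that the state is positive and $m\ge\nu(t)$. Make each unused entry above $t/2$ a block by itself. If this changes $i$, the new value is at most $\nu(t)$, so conditions 1–3 persist. Since $m\ge\nu(t)$, every entry below $-t/2$ is already used. Hence all unused entries now lie in $[-t/2,t/2]$.

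Let $s$ be the sum of the used entries at this point. We claim that

$$s\le it+Nt\,u_+(t). \tag{3.5}$$

If $m\le Nu_+(t)$, this follows from $s\le(i+m)t$. If $x_m>0$, then no unused entry is negative, and so $s\le0$. In the remaining case $m>Nu_+(t)$ and $x_m\le0$, and (3.1) gives

$$\sum_{l\le m}x_l=N\int_0^{m/N}Q\le N\int_0^{u_+(t)}Q=Nt\,u_+(t)-N\,\mathbb E(X-t)^+.$$

The $i$ largest entries sum to at most $it+N\,\mathbb E(X-t)^+$. Adding the two bounds proves (3.5).

*Step 3.* Suppose some block has mean above $t/2$, and let $k$ be its size. All block sums are nonnegative, so the unused entries sum to less than $-kt/2$. Each is at least $-t/2$, so more than $k$ of them are negative.

Merge the $k$ smallest unused entries into a *partner* block by Lemma 2.1(a), and join the partner to the given block. The new mean lies in $(0,t/2)$. Conditions 2 and 3 persist because $m$ increases by $k$. Repeat until no block has mean above $t/2$. Conditions 1–3 then hold at scale $t/2$.

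*Termination.* Unless Step 1 stops the construction, we eventually complete a scale with $t/2$ below every nonzero $|x_l|$. All unused entries are then zero. The block sums have a common sign and total zero, so they also vanish. Everything can now be merged at no cost.

*Cost of forming partners.* A partner formed in a positive state consists of negative entries $x_{m+1},\ldots,x_{m+k}$, with $k\le2m$ by condition 3. Its cost is at most

$$k(x_{m+k}-x_{m+1})\le2\sum_{l=m+1}^{m+k-1}l\,(x_{l+1}-x_l).$$

Different partners involve different indices $l$. If the list has $p$ negative entries, then

$$\sum_{l<p}l\,(x_{l+1}-x_l)=\sum_{l\le p}(x_p-x_l)\le\frac{NL}2.$$

So these partners cost at most $NL$ over the whole construction. The same holds for partners formed in negative states.

*Cost of joining partners.* Such a join costs the absolute sum of the block plus the absolute sum of its partner. At one scale, the blocks contribute at most $s$, which is bounded by (3.5). Over all scales, the partners contribute at most $NL$.

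Combining these estimates with (2.2), (3.4) and $i\le2\nu(t)$, we obtain

$$\mathbb ES\le\sum_{t\in2^{\theta+\mathbb Z}}t\Big(u_+(t)+u_-(t)+\frac{10\,\nu(t)}N\Big)+3L.$$

For $f\ge0$, the average over $\theta$ of $\sum_t tf(t)$ is $\frac1{\ln2}\int_0^\infty f$. Also $\int_0^\infty\nu=2NL$. Hence, for some $\theta$,

$$\mathbb ES\le\frac{R+19L}{\ln2}+3L\le\frac R{\ln2}+30.5\,L. \tag{3.6}$$

∎

### 3.4 Examples

#### 3.4.1 Example 1 - one prize and one penalty

Take the list $(-1,0,\ldots,0,1)$. Associating the entries in increasing order gives $\mathbb ES=2n/N$. Joining the two nonzero entries first gives $2/N$. The most obvious association is thus wasteful by a factor $n$.

#### 3.4.2 Example 2 - all or nothing

Let $X$ equal $1-x$ with probability $x$, and $-x$ otherwise, where $x$ is dyadic. Then $\pi_+(t)=x/(x+t)$ for $t<1-x$, and similarly for $\pi_-$. Hence

$$\frac R{\ln2}=-x\log_2x-(1-x)\log_2(1-x),\qquad L=2x(1-x).$$

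In this case the exact optimum follows from known results. Bold play [5] has expected stake $\tau(x)=\sum_{k\ge0}2^{-k}\operatorname{dist}(2^kx,\mathbb Z)$, which is Takagi's function. It is optimal by Boros's inequality [1],

$$\tau(x)\le\tfrac12\big(\tau(x-h)+\tau(x+h)\big)+|h|.$$

At $x=1/2$, Theorem 3.1(a) holds with equality. Since $\tau$ is nowhere differentiable, the remainder in (1.1) is irregular even for two-point distributions.

#### 3.4.3 Example 3 - a lottery ticket

Suppose one unit is to be turned into a prize $Y\ge0$ with $\mathbb EY=1$, so that $X=Y-1$. Write $C(t)=\mathbb E(X-t)^+$. From (3.1) and $Q\ge-1$,

$$\frac{C(t)}{t+1}\le u_+(t)\le\min\Big(1,\frac{C(t)}t\Big).$$

Moreover $\int_0^\infty C(t)(t+1)^{-1}dt=\mathbb E[Y\ln Y-Y+1;\,Y>1]$. Using $C(t)\le C(t-1)$ for $t\ge1$, we find that $\int u_+$ is within $1$ of $\mathbb E[Y\ln Y]$. Since $\int u_-\le1$ and $L\le2$, the least expected stake is

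$$\mathbb E[Y\log_2Y]+O(1),$$

with an absolute constant. For prizes $Np_1,\ldots,Np_N$ this is $n-H(p)+O(1)$, where $H$ is entropy in bits. Each bit of relative entropy requires one unit of stake.

## 4 Distribution of the Stake

A gambler may care about his worst case, or about a higher moment of $S$. One association serves all these purposes, up to constants.

The argument also applies to several accounts settled on the same flips. We therefore allow entries and bets in a real Banach space $\mathcal B$, with norms in place of absolute values in (2.1). Let $\gamma(\mathcal B)$ be the least constant such that every list in the unit ball has an association with $S\le\gamma(\mathcal B)$ on every sequence. Lemma 2.1(c) gives $\gamma(\mathbb R)\le2$. Define

$$\psi(t)=\sup_{s\ge t}\max\Big\{\mathbb P(\|X\|>s),\ \frac{\|\mathbb E[X;\|X\|>s]\|}{2s}\Big\}. \tag{4.1}$$

**Theorem 4.1.** *Consider a list in $\mathcal B$ with sum zero.*

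*(a) Every system achieving its distribution satisfies, for all $t>0$,*

$$\mathbb P(S>t)\ge\psi(t),\qquad \mathbb P(M^*>t)\ge\tfrac12\psi(t).$$

*(b) If $\gamma=\gamma(\mathcal B)$ is finite, one association satisfies, for all $t>0$,*

$$\mathbb P(S>10\gamma t)\le4\psi(t).$$

For real lists, this association has $\mathbb P(S>20t)\le4\,\mathbb P(S'>t)$, where $S'$ is the stake of any competing system. It therefore minimizes $\|S\|_p$ within the factor $20\cdot4^{1/p}$, simultaneously for all $0<p\le\infty$.

**Proof:** Call an event $A$ a *$t$-cover* if $A\supseteq\{\|X\|>t\}$ and $\|\mathbb E[X;A]\|\le t\,\mathbb P(A)$. Such an event is an $s$-cover for every $s\ge t$. Removing its part where $\|X\|\le s$ gives $\|\mathbb E[X;\|X\|>s]\|\le2s\,\mathbb P(A)$. Thus

$$\psi(t)\le\mathbb P(A)\quad\text{for every $t$-cover }A. \tag{4.2}$$

(a) Let $\sigma$ be the first $k$ for which one of $M_{k-1}\pm b_k$ has norm above $t$, and let $A=\{\sigma<\infty\}$. Then $A\supseteq\{\|X\|>t\}$. Stopping just before round $\sigma$ gives a martingale bounded by $t$, so

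$$\mathbb E[X;A^c]+\mathbb E[M_{\sigma-1};A]=0.$$

Since $\mathbb EX=0$, it follows that $\mathbb E[X;A]=\mathbb E[M_{\sigma-1};A]$. Hence $A$ is a $t$-cover.

On $A$ we have $S>t$. Given $A$, flip $\sigma$ takes the norm of the fortune above $t$ with probability at least one half. So

$$\mathbb P(A)\le\min\{\mathbb P(S>t),\,2\,\mathbb P(M^*>t)\}, \tag{4.3}$$

and (4.2) applies.

(b) We use nested sets of extreme entries, an idea from Davis [4]. Fix an order of the entries by decreasing norm. If $\psi(t)=0$, let $B(t)$ be empty. Otherwise round $2\psi(t)$ up to an integer power of two, and let $\beta$ be the smaller of the result and $1$. Let $B(t)$ be the first $\beta N$ entries. Here $\beta N$ is an integer, because $\psi(t)>0$ implies $\psi(t)\ge1/N$.

These sets grow as $t$ decreases, and

$$B(t)\supseteq\{\|X\|>t\},\qquad \mathbb P(B(t))\le4\psi(t),\qquad \|\mathbb E[X;B(t)]\|\le2t\,\mathbb P(B(t)). \tag{4.4}$$

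In the last inequality the left side is zero if $\beta=1$. Otherwise it is at most $2t\psi(t)+t\beta\le2t\beta$.

Let $t$ descend through the powers of two, starting where $B(t)$ is empty. We turn $B(t/2)$ into a block as follows.

If $B(t)$ is empty, associate the entries of $B(t/2)$ with stake at most $\gamma t$. Otherwise $B(t)$ is already a block. Split $B(t/2)\setminus B(t)$ into groups of size $|B(t)|$, and make each group a block with stake at most $\gamma t$. The means of these blocks and of $B(t)$ form a list in the ball of radius $2t$. Associate that list with stake at most $2\gamma t$.

The sets $B(t)$ eventually stop changing. By (4.4), the final set has sum zero and all entries outside it vanish. So the association can be completed with zero bets.

For $t$ a power of two, the total stake leading to an entry outside $B(t)$ is at most

$$\gamma t+2\gamma\,(t+t/2+\cdots)=5\gamma t.$$

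Hence $\mathbb P(S>5\gamma t)\le4\psi(t)$ for such $t$. Rounding a general $t$ up to a power of two completes the proof. ∎

Recall that $\mathcal B$ has *type* $p$ if, for some $T$, independent random signs satisfy $\mathbb E\|\sum\pm y_l\|\le T(\sum\|y_l\|^p)^{1/p}$ for all finite families $(y_l)$.

**Theorem 4.2.** *The constant $\gamma(\mathcal B)$ is finite if and only if $\mathcal B$ has type $p$ for some $p>1$. For a Hilbert space of any dimension, $\gamma\le2+\sqrt2$.*

**Proof:** We use the random halving common in discrepancy theory. Pair up $2k$ vectors of the unit ball, and send the members of each pair to opposite halves at random. For some outcome, the sums of the halves differ by at most $2Tk^{1/p}$ in norm. The first bet then has norm at most $Tk^{1/p-1}$. Continuing within each half gives $\gamma\le T/(1-2^{1/p-1})$. For a Hilbert space take $p=2$ and $T=1$.

Suppose $\mathcal B$ has no type $p>1$. Pisier's theorem [7] then provides, for every $N$, unit vectors $e_1,\ldots,e_N$ such that $\|\sum a_le_l\|\ge\frac12\sum|a_l|$ for all real $a_l$. In any association of this list, each bet is a signed average of distinct $e_l$. Thus $S\ge n/2$. ∎

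## 5 Arbitrary Terminal Distributions

### 5.1 Even-Money Bets

**Theorem 5.1.** *Every integrable real distribution with mean zero and $R<\infty$ is achieved exactly by a deterministic system, using unlimited flips, with $\mathbb ES\le R/\ln2+31L$. If $R=\infty$, every system achieving it has $\mathbb ES=\infty$.*

**Proof:** The second assertion is Theorem 3.1(a). For the first, assume $L>0$ and write $X=Q(U)$.

Enlarging $A_t^+$ adds only points where $X\le t$, and enlarging $A_t^-$ adds only points where $X\ge-t$. Hence $A_t^+\cup A_t^-$ is a $t$-cover, and (4.2) gives $\psi\le\pi_++\pi_-$. So the nonincreasing function $\psi$ is integrable, and $t\psi(t)\to0$.

Define nested events $B(t)$ as in Section 4, ordering the points by decreasing $|X|$ and breaking ties by $U$. They satisfy (4.4). Fix a large $T$, and put $B_j=B(2^jT)$ for $j\ge0$.

*The extreme outcomes.* Starting from the conditional mean on $B_j$, we reach the conditional law on $B_j$ as follows. Let $t=2^{j+1}T$. If $B_{j+1}$ is empty, use Lemma 2.1(b).

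Otherwise cut $B_j\setminus B_{j+1}$ into cells of probability $\mathbb P(B_{j+1})$. The means on these cells and on $B_{j+1}$ form a list in $[-2t,2t]$. Play it with stake at most $4t$, by Lemma 2.1(c). If the outcome is a cell, finish by Lemma 2.1(b), with expected stake at most $2t$. If it is $B_{j+1}$, repeat the procedure there.

Since $\mathbb P(B_j)\to0$, this achieves the conditional law on $B_0$. Its expected stake, multiplied by $\mathbb P(B_0)$, is at most

$$\sum_{j\ge0}6\cdot2^{j+1}T\,\mathbb P(B_j)\le96\int_{T/2}^\infty\psi. \tag{5.1}$$

*The remaining outcomes.* Take a large power of two $N$. Cut $B_0^c$ into cells of probability $1/N$, consecutive in the order of $U$. Replace $X$ by its mean on each cell and on $B_0$. The resulting variable $X'$ has the distribution of a zero-sum list, with $|X'|\le2T$ and $\mathbb E|X'|\le L$.

Let $A$ be the union of $B_0$ and the cells meeting $A_t^+$. Then $A\supseteq\{X'>t\}$ and $\mathbb E[X'-t;A]=\mathbb E[X-t;A]\le0$. At most two cells meet $A_t^+$ without lying in it. Apply Lemma 3.1 and its mirror image for $t<2T$, to get

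$$R(X')\le R(X)+4T\big(\mathbb P(B_0)+2/N\big). \tag{5.2}$$

Play this list with the association of (3.6). At an entry coming from $B_0$, continue with the procedure above. At any other entry, finish by Lemma 2.1(b). The oscillations of $X$ on the cells total at most $2T$, so this last part adds at most $2T/N$ to the expected stake.

The system achieves the law of $X$. Choosing $T$ and then $N$ large makes (5.1), the error in (5.2) and $2T/N$ arbitrarily small. The margin of $L/2$ in (3.6) absorbs them. ∎

**Corollary 5.1.** *Let $f\in L^1[0,1]$ be real with mean zero. Suppose that $f^*$, the supremum of the absolute values of its dyadic conditional expectations, is integrable. Then some $g$ with the same distribution as $f$ has a Haar expansion $g=\sum_Ic_Ih_I$ with*

$$\sum_I\|c_Ih_I\|_1\le37\,\|f^*\|_1.$$

**Proof:** Identify binary digits with flips. The Haar series of $f$ becomes a deterministic system with $M^*=f^*$, and the stake of any such system is the sum of the absolute Haar terms.

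The proof of (4.3) applies to any integrable $X$ of mean zero. Its $t$-cover satisfies the hypothesis of Lemma 3.1 for both $X$ and $-X$. Therefore $R\le4\|f^*\|_1$. Also $L\le\|f^*\|_1$. Apply Theorem 5.1. ∎

### 5.2 Bets at Any Fair Odds

In the casino of [3], the gambler chooses at each round a stake $s\ge0$ and a number $c\in(0,1)$. He gains $s(1-c)/c$ with probability $c$, and loses $s$ otherwise. Here Perkins's sets give the exact answer.

**Theorem 5.2.** *With all fair odds and private randomization available, the infimum of $\mathbb ES$ over systems achieving an integrable distribution of mean zero is $\int_0^\infty\pi_-(t)\,dt$.*

**Proof:** Suppose $\mathbb ES<\infty$. The expected total variation of the fortune is at most $2\,\mathbb ES$, so the fortune converges in $L^1$.

Let $A$ be the event that a bet is placed whose loss would take the fortune below $-t$. Just before the first such bet, the fortune is at least $-t$. Thus $\mathbb E[X+t;A]\ge0$ and $\{X<-t\}\subseteq A\subseteq\{S>t\}$. Lemma 3.1 gives $\mathbb P(S>t)\ge\pi_-(t)$, and integration gives the lower bound.

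Conversely, fix $\varepsilon>0$. Let $A_0$ be the whole space and let $A_k=A^-_{k\varepsilon}$ for $k\ge1$. The process equal to $-k\varepsilon$ on $A_k$, and to $X$ off $A_k$, is a martingale. It eventually equals $X$, because $\mathbb P(A_k)\to0$.

Given $A_k$, its next increment has mean zero and is at least $-\varepsilon$. Every law of mean zero is a mixture of laws of mean zero on at most two points. So this increment can be produced by one privately randomized bet with stake at most $\varepsilon$. After seeing the increment, the gambler continues with the conditional probability of $A_{k+1}$, and otherwise stops. Hence

$$\mathbb ES\le\varepsilon\sum_{k\ge0}\mathbb P(A_k)\le\varepsilon+\int_0^\infty\pi_-.$$

∎

For the target of Example 2 this infimum is $-(1-x)\ln(1-x)$, which recovers Theorem 4.1 of [3].

## 6 Conclusions

A zero sum decides whether a list of winnings can be achieved. The balance between its gains and losses at each scale decides how much must be staked. For real winnings:

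(I) At even money, the least expected stake is $R/\ln2+O(\mathbb E|X|)$. For a list, extra flips and private randomization save at most $32\,\mathbb E|X|$.

(II) For a list, one association makes the total stake no larger in distribution, up to universal constants, than the largest fortune of any competing system.

(III) With all fair odds and private randomization, the infimum of the expected stake is exactly the part of $R$ that comes from the losing side.

The constants $31$, $20$ and $4$ have not been optimized. We do not know whether a single association can satisfy the bounds of Theorems 3.1(b) and 4.1(b) together.
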